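# The SNR Limit of the Outage Approximation for Non-Centered Non-Separable MIMO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Song and Letaief approximate the outage probability of Rician Weichselberger and holographic multiple-input multiple-output (MIMO) channels by a Gaussian formula. Their central limit theorem keeps the signal-to-noise ratio (SNR) $\rho$ fixed as the number $M$ of transmit antennas grows. We determine how fast $\rho$ may grow. Assume Gaussian fading, comparable array sizes, a line-of-sight matrix of bounded norm, and a bounded positive variance profile whose row and column averages are bounded below. For $1\le\rho\le c_0M$, with $c_0$ a small constant, the worst-case error of the formula has exact order $\min\{1,\rho/\sqrt M\}$. No other formula in the same parameters does better. We construct two channels with the same profile, fixed point, approximate mean and variance matrix, whose outage probabilities at a common rate tend to 0 and 1 when $\rho/\sqrt M\to\infty$. For square channels whose variances are also uniformly bounded below, the exact order is $\sqrt{\rho/M}$.

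## I. Introduction

The outage probability of a MIMO link is the distribution function of its mutual information (MI). In Rician Weichselberger and holographic channels, the channel matrix is a line-of-sight (LoS) matrix plus a Gaussian matrix with a non-separable variance profile. Zhang, Song and Letaief [1] proved a central limit theorem (CLT) for the MI of this model and proposed the approximation

$$P_{out}(R)\approx\Phi\big((R-\overline C)/\sqrt V\big).\tag{1}$$

Here $\overline C$ is the deterministic equivalent (DE) of the MI, and $V=-\log\det(\mathbf I_{2M}-\mathbf B_M)$ for an explicit matrix $\mathbf B_M$.

Two questions remain. The CLT is centered at the true mean, and [1] does not prove that $\overline C$ may replace it. The CLT also fixes the SNR, whereas (1) is applied in [1] at 30 dB, where the SNR is not small compared with the dimension. We justify (1) and find the SNR at which it stops being valid.

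### A. Existing Works

**Table I. Related works.**

| Channel | Mean | Fluctuations |
|---|---|---|
| Centered, i.i.d. | [9] | [9] |
| Non-centered, separable, fixed SNR | [3] | [5] |
| Centered, non-separable, fixed SNR | [4], [7] | [4], [8] |
| Non-centered, non-separable, fixed SNR | [2], [6] | [1] |
| Non-centered, non-separable, growing SNR | This work | This work |

**First-order analysis:** Hachem *et al.* [2] obtained the DE with error $o(M)$, and Zhuang *et al.* [6] extended the resolvent approximation to correlated columns. Dumont *et al.* [3] proved an error $O(M^{-1})$ for separable Rician channels. Recent work [7] gives explicit rates for centered channels with a general well-conditioned covariance. The non-asymptotic resolvent bounds of [10], [11] allow any mean and profile. For the unnormalized MI of our model, they give an error that does not vanish even at fixed SNR.

**Second-order analysis:** Earlier CLTs cover centered profiles [4] and separable Rician channels [5]. Wang *et al.* [8] treat centered matrices with a Bernoulli mask, where fourth moments force a correction to the centering. Chen and McKay [9] compute finite-size corrections as functions of the SNR for i.i.d. channels. We know of no earlier SNR threshold for non-centered non-separable channels.

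### B. Challenges

The usual proofs invert the linearized fixed-point system. At high SNR this system can have many nearly singular directions. We use an interpolation along which the inverse enters only through a matrix whose entries can be bounded directly. The lower bound needs a feature of the channel that shifts the MI but is invisible to $\overline C$ and $\mathbf B_M$. We find it in the signs of the LoS entries.

### C. Contribution

- Under the assumptions of [1] and for $1\le\rho\le c_0M$, the worst-case error of (1) has order $\min\{1,\rho/\sqrt M\}$. For square channels with a uniform lower bound on the variances, it has order $\sqrt{\rho/M}$ (Proposition 1).
- Both lower bounds apply to every approximation computed from the parameters of [1] (Theorem 2).
- We bound the errors of the mean and the variance with absolute constants. These bounds hold for every LoS matrix and profile, provided that each scattered entry has SNR at most $1/12$ (Theorem 1).

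The proofs borrow adaptive interpolation from [12], resolvents along characteristics from [13], and Stein's method from [16]. That crossing terms measure the distance from a Gaussian matrix to its DE is the principle behind [11]. The construction uses classical quadratic bent functions [14].

### D. Paper Organization

Section II gives the model and Section III the results. Sections IV and V prove the upper and lower bounds. Section VI concludes.

*Notations:* $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. For a matrix, $|\mathbf X|_a$ is the Euclidean norm of row $a$. The all-one vector is $\mathbf 1$, and $\odot$ is the entrywise product. Inequalities $\le$ between arrays are entrywise. We write $x\lesssim x'$ for $x\le cx'$, and $x\asymp x'$ if this holds in both directions. Constants are absolute unless stated otherwise. $\Phi$ is the standard Gaussian distribution function.

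## II. System Model and Problem Formulation

### A. Channel Model

As in [1], let $\mathbf H=\mathbf A+\boldsymbol\Sigma^{\circ1/2}\odot\mathbf X\in\mathbb C^{N\times M}$. The LoS matrix $\mathbf A$ and the profile $\boldsymbol\Sigma=(\sigma_{ij}^2)$ are deterministic, and $\mathbf X$ has i.i.d. $\mathcal{CN}(0,1/M)$ entries. At SNR $\rho=1/\zeta$,

$$C=\log\det(\mathbf I_N+\rho\mathbf H\mathbf H^H),\qquad P_{out}(R)=\mathbb P(C\le R).$$

Put $n=N+M$, $s_{ij}=\rho\sigma_{ij}^2/M$, $\mathbf s=(s_{ij})$ and $\varepsilon=\max s_{ij}$. Thus $\varepsilon$ is the largest SNR of a scattered entry.

### B. The Deterministic Equivalent

For an $N\times M$ matrix $\mathbf Y$, write

$$\mathbf Y^\sharp=\begin{bmatrix}\mathbf 0&\mathbf Y\\-\mathbf Y^H&\mathbf 0\end{bmatrix},\qquad\text{and let}\qquad\mathbf S=\begin{bmatrix}\mathbf 0&\mathbf s\\\mathbf s^T&\mathbf 0\end{bmatrix}.$$

The fixed-point system of [1], [2] is

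$$\mathbf G_0=\big(\operatorname{diag}(\mathbf z_0)+\sqrt\rho\,\mathbf A^\sharp\big)^{-1},\qquad\boldsymbol\mu_0=\operatorname{diag}\mathbf G_0,\qquad\mathbf z_0=\mathbf 1+\mathbf S\boldsymbol\mu_0.\tag{2}$$

It has a unique positive solution (Appendix B). In the notation of [1], $\mathbf z_0=(1+\tilde\delta_i,\,1+\delta_j)$, and block inversion gives

$$\mathbf G_0=\begin{bmatrix}\zeta\mathbf T&-\mathbf P\\\mathbf P^H&\zeta\widetilde{\mathbf T}\end{bmatrix},\qquad\mathbf P=\sqrt\zeta\,\mathbf T\mathbf A\operatorname{diag}(1+\delta_j)^{-1}.$$

Let $\mathbf F_0=(|[\mathbf G_0]_{ab}|^2)$. Comparing blocks with the definitions in [1],

$$\overline C=-\log\det\mathbf G_0-\tfrac12\boldsymbol\mu_0^T\mathbf S\boldsymbol\mu_0,\qquad\mathbf B_M=\begin{bmatrix}\mathbf s^T&\mathbf 0\\\mathbf 0&\mathbf I_M\end{bmatrix}\mathbf F_0\begin{bmatrix}\mathbf 0&\mathbf s\\\mathbf I_M&\mathbf 0\end{bmatrix}.\tag{3}$$

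Sylvester's identity then gives $V=-\log\det(\mathbf I_n-\mathbf F_0\mathbf S)$.

### C. Problem Formulation

We study the error

$$\mathrm{err}=\sup_R\big|P_{out}(R)-\Phi\big((R-\overline C)/\sqrt V\big)\big|$$

and seek its supremum over channels for given $M$ and $\rho$.

## III. Main Results

Fix $K\ge4$. The assumptions of [1], in quantitative form, are the following.

**A.1:** $K^{-1}\le N/M\le K$.

**A.2:** $0<\sigma_{ij}^2\le K$, and each row and column of $\boldsymbol\Sigma$ has sum at least $M/K$.

**A.3:** $\|\mathbf A\|\le K$.

The proof in [1] also uses a lower bound $\sigma^2_{min}$ on the entries. Making that bound uniform changes the answer, so we treat it separately.

**A.4:** $N=M$ and $\sigma_{ij}^2\ge K^{-1}$.

### A. Finite-Size Analysis

The first result shows that $V$ does not degenerate at high SNR.

**Lemma 1.** For every channel,

$$\tfrac12\sum_{a,b}S_{ab}^2\mu_{0,a}^2\mu_{0,b}^2\le\tfrac12\operatorname{Tr}(\mathbf F_0\mathbf S)^2\le V\le\varepsilon\mathbf 1^T\boldsymbol\mu_0\le n\varepsilon.\tag{4}$$

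Under A.1–A.3, there is $v=v(K)>0$ such that $V\ge v$ for all $\rho\ge1$.

*Proof.* See Appendix A. ∎

The leading error of the DE is the real number

$$\mathcal E=\zeta^2\sum_{i,k\le N}\ \sum_{j,l\le M}s_{ij}s_{kl}\,T_{ik}P_{kj}\widetilde T_{jl}\overline{P_{il}}.\tag{5}$$

**Theorem 1 (Finite-size bounds).** Let $N,M,\mathbf A,\boldsymbol\Sigma$ and $\rho$ be arbitrary, with $\varepsilon\le1/12$.

(i) We have

$$|\mathbb EC-\overline C-\mathcal E|\lesssim n\varepsilon^2,\qquad|\operatorname{Var}C-V|\lesssim n\varepsilon^2,\qquad|\mathcal E|\le\varepsilon\sqrt{nV/8}.$$

(ii) If $V\ge v>0$, then, with a constant depending on $v$,

$$\sup_R\Big|P_{out}(R)-\Phi\Big(\frac{R-\overline C-\mathcal E}{\sqrt V}\Big)\Big|\lesssim\frac{n\varepsilon^2}{\sqrt V}.\tag{6}$$

(iii) If also $N=M$ and $\min s_{ij}\ge\theta\varepsilon$ for some $\theta>0$, then (6) holds with $\varepsilon$ in place of $n\varepsilon^2$, and $|\mathcal E|\lesssim\sqrt\varepsilon$. The constants depend on $v$ and $\theta$.

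*Proof.* See Section IV. ∎

### B. The Lower Bound and the SNR Limit

Call two channels *twins* at SNR $\rho$ if they share $\boldsymbol\Sigma$, the moduli $|A_{ij}|$, the singular values of $\mathbf A$, all $\delta_j$ and $\tilde\delta_i$, $\overline C$, and $\mathbf B_M$.

**Theorem 2 (Twin channels).** There is an absolute constant $c_0>0$ such that the following hold whenever $1\le\rho\le c_0M$.

(i) There are twins satisfying A.1–A.3 with $K=4$, and a rate $R$, such that

$$P^{(1)}_{out}(R)-P^{(2)}_{out}(R)\gtrsim\min\{1,\rho/\sqrt M\}.$$

If $\rho/\sqrt M\to\infty$, then $P^{(1)}_{out}(R)\to1$, while $P^{(2)}_{out}(R)$ and the right side of (1) tend to 0.

(ii) There are twins satisfying A.1–A.4 with $K=4$, and a rate $R$, such that

$$P^{(1)}_{out}(R)-P^{(2)}_{out}(R)\gtrsim\sqrt{\rho/M}.$$

*Proof.* See Section V. ∎

Any approximation computed from the shared quantities is wrong by at least half of this gap on one of the twins.

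**Proposition 1 (The SNR limit).** For $1\le\rho\le c_0M$, with constants depending only on $K$,

$$\sup_{\text{A.1–A.3}}\mathrm{err}\asymp\min\Big\{1,\frac{\rho}{\sqrt M}\Big\},\qquad\sup_{\text{A.1–A.4}}\mathrm{err}\asymp\sqrt{\frac\rho M}.$$

*Proof.* Theorem 2 gives the lower bounds. The upper bounds are trivial if $K\rho/M>1/12$. Otherwise Theorem 1 applies, with $V\ge v(K)$ by Lemma 1. Dropping $\mathcal E$ from (6) costs at most $|\mathcal E|/\sqrt V$. Hence $\mathrm{err}\lesssim\varepsilon\sqrt n+n\varepsilon^2$, where $\varepsilon\sqrt n\lesssim\rho/\sqrt M$. Under A.4 we get $\mathrm{err}\lesssim\sqrt\varepsilon$. ∎

### C. Comparison with Existing Works

**1. Fixed SNR.** Theorem 1 recovers the CLT of [1] with a rate. It also shows $\mathbb EC-\overline C\to0$, which is the step needed to pass from that CLT to (1).

**2. Centered or separable channels.** If $\mathbf A=\mathbf 0$, then $\mathcal E=0$. If $s_{ij}=d_i\tilde d_j$, then (5) is the trace of a matrix product of norm at most $\varepsilon^2$, so $|\mathcal E|\le n\varepsilon^2$. In both cases the bias is $O(M^{-1})$ at fixed SNR, as in [3]. The term $\mathcal E$ matters only when the channel is both non-centered and non-separable.

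**3. What fails at the limit.** The twins of Theorem 2(i) have $V\asymp\rho$. For $\sqrt M\ll\rho\ll M^{2/3}$, (6) shows that their MI is still asymptotically Gaussian with variance $V$. Only the centering in (1) is wrong.

## IV. Proof of Theorem 1

We turn on the scattering gradually and represent the part not yet present by extra noise. Step 1 constructs this path and Step 2 gives estimates along it. Steps 3–5 treat the mean, the variance and the Gaussianity. Step 6 evaluates the errors.

### A. Step 1: The Interpolation Path

Let $\mathbf Y_t$, $t\in[0,1]$, have independent complex Brownian entries with $\mathbb E|Y_{t,ij}|^2=ts_{ij}$. Put $\tau=1-t$. For a deterministic $\mathbf z\ge\mathbf 1$, let $\mathbf Z=\operatorname{diag}(\mathbf z)$, $y=\min_az_a$, and

$$\mathbf G=\big(\mathbf Z+(\sqrt\rho\,\mathbf A+\mathbf Y_t)^\sharp\big)^{-1},\qquad\mathbf G[\mathbf v]=\mathbf G\operatorname{diag}(\mathbf v)\mathbf G\quad(\mathbf v\in\mathbb R^n).$$

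Define

$$\mathbf g=\operatorname{diag}\mathbf G,\qquad F_{ab}=|G_{ab}|^2,\qquad\mathbf k=\mathbf F\mathbf 1,\qquad Q_{ab}=G_{ab}G_{ba}.$$

Their expectations are $\boldsymbol\mu$, $\overline{\mathbf F}$, $\boldsymbol\kappa$ and $\overline{\mathbf Q}$.

Let $\mathbf J=\operatorname{diag}(\mathbf I_N,-\mathbf I_M)$. Since $\mathbf G^{-1}-\mathbf Z$ is skew-Hermitian and block off-diagonal,

$$\mathbf G^H=\mathbf J\mathbf G\mathbf J,\qquad\tfrac12(\mathbf G+\mathbf G^H)=\mathbf G\mathbf Z\mathbf G^H=\mathbf G^H\mathbf Z\mathbf G,\qquad\|\mathbf Z^{1/2}\mathbf G\mathbf Z^{1/2}\|\le1.\tag{7}$$

Thus $\mathbf F$ is symmetric, $\mathbf Q=\mathbf J\mathbf F\mathbf J$, $\mathbf g=\mathbf F\mathbf z\le\mathbf 1$, $\mathbf k\le\mathbf g/y$ and $\|\mathbf G\|\le1/y$. Writing $\mathbf G[\mathbf v]=(\mathbf G\operatorname{diag}(\mathbf v)\mathbf Z^{-1/2})(\mathbf Z^{1/2}\mathbf G)$ gives

$$\|\mathbf G[\mathbf v]\|_F^2\le y^{-1}\sum_ak_av_a^2/z_a\le y^{-3}\sum_ag_av_a^2.\tag{8}$$

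**Lemma 2.** There is a $C^1$ path $\mathbf z_t$, $t\in[0,1]$, starting from the solution of (2), such that

$$\mathbf z=\mathbf 1+\tau\mathbf S\boldsymbol\mu.\tag{9}$$

Along it, the symmetric matrix $\mathbf U=\tau\mathbf S(\mathbf I+\tau\overline{\mathbf Q}\mathbf S)^{-1}$ exists and satisfies

$$\sum_b|U_{ab}|\kappa_b\le z_a-1,\qquad|U_{ab}|\le\tau\varepsilon\min(z_a,z_b).\tag{10}$$

*Proof.* At any positive solution of (9), we have $\boldsymbol\mu=\overline{\mathbf F}\mathbf z=\boldsymbol\kappa+\tau\overline{\mathbf F}\mathbf S\boldsymbol\mu$, with $\boldsymbol\mu$ and $\boldsymbol\kappa$ strictly positive. So the nonnegative matrix $\tau\overline{\mathbf F}\mathbf S$ has spectral radius below one, and

$$\boldsymbol\mu=\sum_{l\ge0}(\tau\overline{\mathbf F}\mathbf S)^l\boldsymbol\kappa.\tag{11}$$

Since $|\overline Q_{ab}|=\overline F_{ab}$, the matrix $\mathbf U$ exists. Its entries are dominated by those of $\mathbf U^+=\tau\mathbf S\sum_{l\ge0}(\tau\overline{\mathbf F}\mathbf S)^l$. By (11), $\mathbf U^+\boldsymbol\kappa=\mathbf z-\mathbf 1$. The identity $\mathbf U^+=\tau\mathbf S+\tau\mathbf U^+\overline{\mathbf F}\mathbf S$ gives

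$$U^+_{ab}\le\tau\varepsilon\big(1+(\mathbf U^+\boldsymbol\kappa)_a\big)=\tau\varepsilon z_a.$$

With symmetry, this proves (10).

The map $(t,\mathbf z)\mapsto\boldsymbol\mu$ is $C^1$ for positive $\mathbf z$, because the derivatives of $\mathbf G$ are bounded locally uniformly in $\mathbf z$. The Jacobian of (9) in $\mathbf z$ is $\mathbf I+\tau\mathbf S\overline{\mathbf Q}$, which is invertible at every solution. All solutions lie in the compact set $[1,1+n\varepsilon]^n$. The implicit function theorem therefore continues the solution of (2) over $[0,1]$. ∎

From now on all quantities are evaluated on this path, and we usually omit $t$. At $t=0$ they agree with those of Section II. At $t=1$ we have $\mathbf z=\mathbf 1$ and $C=-\log\det\mathbf G$. Put

$$\mathbf u=\mathbf S(\mathbf g-\boldsymbol\mu),\qquad\boldsymbol\xi=\tau\mathbf S\dot{\boldsymbol\mu},\qquad\mathbf w=\dot{\mathbf z}+\mathbf S\mathbf g=\mathbf u+\boldsymbol\xi.$$

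The only nonzero covariations are $dY^\sharp_{ab}\,dY^\sharp_{ba}=-S_{ab}\,dt$. Itô's formula gives

$$d\mathbf G=-\mathbf G\,d\mathbf Y^\sharp\mathbf G-\mathbf G[\mathbf w]\,dt,\qquad dG_{ab}\,dG_{cd}=-\sum_{e,f}S_{ef}G_{ae}G_{ed}G_{cf}G_{fb}\,dt,\tag{12}$$

$$-d\log\det\mathbf G=\operatorname{Tr}(\mathbf G\,d\mathbf Y^\sharp)+\big(\dot{\mathbf z}^T\mathbf g+\tfrac12\mathbf g^T\mathbf S\mathbf g\big)dt.\tag{13}$$

The integrands are bounded, so the stochastic integrals are martingales. Since $\operatorname{diag}\mathbf G[\mathbf v]=\mathbf Q\mathbf v$, (12) yields

$$\dot{\boldsymbol\mu}=\boldsymbol\nu-\overline{\mathbf Q}\boldsymbol\xi,\qquad\boldsymbol\xi=\mathbf U\boldsymbol\nu,\qquad\text{where }\boldsymbol\nu=-\mathbb E[\mathbf Q\mathbf u].\tag{14}$$

### B. Step 2: Estimates Along the Path

For a function $f$ of $\mathbf Y_t$, let $\partial f$ be a matrix with differential $df=\operatorname{Tr}(\partial f\,d\mathbf Y^\sharp)$. By Appendix B,

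$$|\operatorname{Cov}(f,h)|\le\varepsilon\,\mathbb E\|\partial f\|_F\|(\partial h)'\|_F,\qquad\operatorname{Var}f\le\varepsilon\,\mathbb E\|\partial f\|_F^2,\qquad\|f-\mathbb Ef\|_4^4\lesssim\varepsilon^2\,\mathbb E\|\partial f\|_F^4.\tag{15}$$

A prime denotes evaluation at a copy of $\mathbf Y_t$, under a coupling that does not depend on $f$ or $h$. Let $\mathbf S_a$ and $\mathbf U_a$ be the $a$-th columns of $\mathbf S$ and $\mathbf U$. By (7), each row of $\mathbf G$ or $\mathbf G[\mathbf v]$ has the same norm as the corresponding column. Differentiation gives, for deterministic $\mathbf v$,

$$\|\partial g_a\|_F=k_a,\qquad\partial u_a=-\mathbf G[\mathbf S_a],\qquad\|\partial(\mathbf Q\mathbf v)_a\|_F\le2\sqrt{k_a}\,|\mathbf G[\mathbf v]|_a.\tag{16}$$

**Lemma 3.** Let $\Lambda=\mathbf 1^T\boldsymbol\mu+\boldsymbol\mu^T\mathbf S\boldsymbol\mu$. Then $\Lambda\le2n$, and

$$\mathbb E\sum_ak_a\|\mathbf G'[\mathbf S_a]\|_F^2\lesssim\varepsilon\Lambda y^{-4}\quad\text{for any coupling, including }\mathbf G'=\mathbf G,\tag{17}$$

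$$\mathbb E\sum_ag_au_a^2\lesssim\varepsilon^2\Lambda y^{-3},\tag{18}$$

$$\sum_a\kappa_a\xi_a^2/z_a\le\sum_az_a\nu_a^2/\kappa_a\lesssim\varepsilon^3\Lambda y^{-5},\tag{19}$$

$$\mathbb E\|\mathbf G[\mathbf w]\|_F^2\lesssim\varepsilon^2\Lambda y^{-6}.\tag{20}$$

*Proof.* We have $k_a=\pm(\mathbf Q\mathbf J\mathbf 1)_a$, so (16) gives $\|\partial k_a\|_F\le2k_a$. It also gives $\|\partial g_a\|_F\le g_a$. As $\varepsilon\le1/12$, (15) implies

$$\mathbb Eg_a^2\le\tfrac32\mu_a^2,\qquad\mathbb Ek_a^2\le\tfrac32\kappa_a^2,\qquad\text{and hence}\qquad\mathbb Eg_ag_b\ge\tfrac12\mu_a\mu_b.\tag{21}$$

Gaussian integration by parts in $\operatorname{Tr}(\mathbf G^{-1}\mathbf G)=n$ gives

$$n=\mathbf z^T\boldsymbol\mu+t\,\mathbb E\,\mathbf g^T\mathbf S\mathbf g+\sqrt\rho\,\mathbb E\operatorname{Tr}(\mathbf A^\sharp\mathbf G).$$

The last term is the radial derivative at $x=1$ of the function $\mathbb E\log\det(\mathbf Z+(x\sqrt\rho\mathbf A+\mathbf Y_t)^\sharp)$ of $x\in\mathbb C$. By Cauchy–Binet, the determinant is a sum of squared moduli of polynomials in $x$, so this function is subharmonic. By circular symmetry it depends only on $|x|$. It is therefore nondecreasing in $|x|$, and the last term is nonnegative. Now (9) and (21) give $n\ge\Lambda/2$.

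By (8), $\|\mathbf G[\mathbf S_a]\|_F^2\le\varepsilon y^{-3}(\mathbf S\mathbf g)_a$. With $\mathbf k\le\mathbf g/y$ and (21), this proves (17). With (15), it also gives $\|u_a\|_4^2\lesssim\varepsilon^2y^{-3}(\mathbf S\boldsymbol\mu)_a$. Then (18) follows from $\mathbb Eg_au_a^2\le\|g_a\|_2\|u_a\|_4^2$.

For deterministic $\mathbf v$, we have $\mathbf v^T\boldsymbol\nu=-\sum_a\operatorname{Cov}((\mathbf Q\mathbf v)_a,u_a)$. By (15)–(17), Cauchy–Schwarz and (8),

$$|\mathbf v^T\boldsymbol\nu|^2\lesssim\varepsilon^2\cdot\varepsilon\Lambda y^{-4}\cdot\mathbb E\|\mathbf G[\mathbf v]\|_F^2\le\varepsilon^3\Lambda y^{-5}\sum_a\kappa_av_a^2/z_a.$$

The choice $v_a=z_a\nu_a/\kappa_a$ proves the second inequality in (19). For the first, (14) and (10) give $\xi_a^2\le z_a\sum_b|U_{ab}|\nu_b^2/\kappa_b$. Multiply by $\kappa_a/z_a$, sum over $a$, and use (10) again.

Finally, (20) follows from (8), (18) and (19). ∎

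The errors below are expressed through $\alpha_t=\varepsilon\mathbf 1^T\boldsymbol\mu_t$ and

$$\Delta_1=\varepsilon^2\int_0^1\tau\Lambda y^{-3}dt,\qquad\Delta_2=\int_0^1\Big(\varepsilon^{3/2}\Lambda^{1/2}y^{-3}+\varepsilon\sqrt{(\alpha_t+\alpha_1)/y}\Big)dt.$$

### C. Step 3: The Mean

The function $-\mathbb E\log\det\mathbf G-\frac\tau2\boldsymbol\mu^T\mathbf S\boldsymbol\mu$ equals $\overline C$ at $t=0$ and $\mathbb EC$ at $t=1$. By (9) and (13), its derivative is $\psi/2$, where

$$\psi=\mathbb E(\mathbf g-\boldsymbol\mu)^T\mathbf S(\mathbf g-\boldsymbol\mu).$$

As $\psi(0)=0$, we get $\mathbb EC-\overline C=\frac12\int_0^1\tau\dot\psi\,dt$. By (12),

$$\dot\psi=\mathbb E\mathcal T-2\,\mathbb E\,\mathbf u^T\mathbf Q\mathbf u+2\boldsymbol\nu^T\boldsymbol\xi,\qquad\mathcal T=-\sum_{a,b,c,d}S_{ab}S_{cd}G_{ac}G_{cb}G_{bd}G_{da}.$$

We have $|\mathbf u^T\mathbf Q\mathbf u|\le\sum_ak_au_a^2$. Thus (18) and (19) give

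$$|\dot\psi-\mathbb E\mathcal T|\lesssim\varepsilon^2\Lambda y^{-4}.\tag{22}$$

The sum $\mathcal T$ is invariant under rotation of the cycle $a,c,b,d$. The rotation permutes the four ways to place each of the pairs $\{a,b\}$ and $\{c,d\}$ on opposite sides of the link. Hence $\mathcal T=4\mathcal E$ at $t=0$.

It remains to bound $\frac d{dt}\mathbb E\mathcal T$. By (12), it consists of three kinds of terms.

*Drift of one factor.* For any matrix $\mathbf D$, summing first over $b$ and applying Cauchy–Schwarz in $(c,d)$ gives

$$\Big|\sum_{a,b,c,d}S_{ab}S_{cd}D_{ac}G_{cb}G_{bd}G_{da}\Big|\le\varepsilon\sum_a|\mathbf D|_a\sqrt{k_a}\,\|\mathbf G[\mathbf S_a]\|_F.\tag{23}$$

For $\mathbf D=\mathbf G[\mathbf w]$, the expectation is $\lesssim\varepsilon^{5/2}\Lambda y^{-5}$ by (17) and (20).

*Covariation of adjacent factors.* Each such term has modulus

$$\Big|\sum_{c,f}Q_{cf}\sum_{a,b}S_{ab}\,\mathbf G[\mathbf S_f]_{ab}\,\mathbf G[\mathbf S_c]_{ba}\Big|\le\varepsilon\sum_{c,f}F_{cf}\|\mathbf G[\mathbf S_f]\|_F\|\mathbf G[\mathbf S_c]\|_F\le\varepsilon\sum_ck_c\|\mathbf G[\mathbf S_c]\|_F^2.$$

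*Covariation of opposite factors.* Each such term equals $\sum_{a,b}S_{ab}\operatorname{Tr}(\mathbf D\mathbf G\widetilde{\mathbf D}\mathbf G^T)$, where $D_{ef}=G_{ae}S_{ef}G_{bf}$ and $\widetilde D_{cd}=G_{cb}S_{cd}G_{da}$. Both matrices have Frobenius norm at most $\varepsilon\sqrt{k_ak_b}$. So the term has modulus at most $\varepsilon^2y^{-4}\mathbf g^T\mathbf S\mathbf g$.

By (17) and (21), we conclude that $|\frac d{dt}\mathbb E\mathcal T|\lesssim\varepsilon^2\Lambda y^{-4}$. Integration by parts gives

$$\tfrac12\int_0^1\tau\,\mathbb E\mathcal T\,dt=\mathcal E+\tfrac14\int_0^1\tau^2\tfrac d{dt}\mathbb E\mathcal T\,dt.$$

Together with (22), this proves

$$|\mathbb EC-\overline C-\mathcal E|\lesssim\Delta_1.\tag{24}$$

### D. Step 4: The Variance

By (13), $C-\mathbb EC=\mathcal M+r$. Here $\mathcal M=\int_0^1\operatorname{Tr}(\mathbf G\,d\mathbf Y^\sharp)$, and $r$ is the integral of the centered drift. The drift has derivative $\partial=-\mathbf G[\mathbf w]$, so (15) and (20) give

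$$\|r\|_2\lesssim\Delta_2.\tag{25}$$

The martingale has variance $\mathcal V=-\int_0^1\operatorname{Tr}(\overline{\mathbf Q}\mathbf S)\,dt\le n\varepsilon$. To compare it with $V$, let $V_t=-\log\det(\mathbf I+\tau\overline{\mathbf Q}\mathbf S)$. Since $\mathbf J\mathbf S\mathbf J=-\mathbf S$, we have $V_0=V$, and clearly $V_1=0$. By (12),

$$\tfrac d{dt}\overline{\mathbf Q}=-\mathbb E[\mathbf Q\mathbf S\mathbf Q]-\boldsymbol\Omega,\qquad\Omega_{ab}=\mathbb E\big[\mathbf G[\mathbf w]_{ab}G_{ba}+G_{ab}\mathbf G[\mathbf w]_{ba}\big].$$

Substituting this into $\dot V_t=\operatorname{Tr}[(\mathbf I+\tau\overline{\mathbf Q}\mathbf S)^{-1}\overline{\mathbf Q}\mathbf S]-\operatorname{Tr}(\mathbf U\frac d{dt}\overline{\mathbf Q})$ gives

$$\dot V_t=\operatorname{Tr}(\overline{\mathbf Q}\mathbf S)+\operatorname{Tr}(\mathbf U\boldsymbol\Omega)+\sum_{a,c}\operatorname{Cov}\big((\mathbf Q\mathbf S_c)_a,(\mathbf Q\mathbf U_a)_c\big).\tag{26}$$

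By (10),

$$\sum_{a,b}U_{ab}^2\overline F_{ab}\le\tau^2\varepsilon^2\mathbf z^T\overline{\mathbf F}\mathbf z=\tau^2\varepsilon^2\mathbf z^T\boldsymbol\mu\le\tau^2\varepsilon^2\Lambda.$$

Cauchy–Schwarz and (20) then give $|\operatorname{Tr}(\mathbf U\boldsymbol\Omega)|\lesssim\tau\varepsilon^2\Lambda y^{-3}$.

By (15) and (16), the last sum in (26) has modulus at most

$$4\varepsilon\Big(\mathbb E\sum_ck_c'\|\mathbf G[\mathbf S_c]\|_F^2\Big)^{1/2}\Big(\mathbb E\sum_ak_a\|\mathbf G'[\mathbf U_a]\|_F^2\Big)^{1/2}.$$

The first expectation is bounded by (17). By (8), (21) and (10), the second is at most

$$\frac3{2y}\sum_{a,b}\frac{\kappa_a\kappa_bU_{ab}^2}{z_b}\le\frac{3\tau\varepsilon}{2y}\,\boldsymbol\kappa^T(\mathbf z-\mathbf 1)\le\tfrac32\tau^2\varepsilon\Lambda y^{-2}.$$

So this sum is also $\lesssim\tau\varepsilon^2\Lambda y^{-3}$. Integrating (26) yields

$$|\mathcal V-V|\lesssim\Delta_1.\tag{27}$$

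### E. Step 5: Gaussianity

Let $\Theta_t=-\operatorname{Tr}((\mathbf S\odot\mathbf G_t)\mathbf G_1)$ and $\Theta=\int_0^1\Theta_t\,dt$. Since $\partial C=\mathbf G_1$, the duality formula of Appendix B gives

$$\mathbb E[\mathcal M\phi(C)]=\mathbb E[\Theta\phi'(C)]$$

for every $C^1$ function $\phi$ with bounded derivative. Stein's bound therefore gives

$$\sup_R\Big|P_{out}(R)-\Phi\Big(\frac{R-\mathbb EC}{\sqrt V}\Big)\Big|\le\frac{2\,\mathbb E|\Theta-V|}V+\frac{2\|r\|_2}{\sqrt V}.\tag{28}$$

Taking $\phi$ linear shows that $\mathbb E\Theta=\mathcal V+\mathbb E[\mathcal Mr]$.

The derivatives of $\Theta_t$ in $\mathbf Y_1$ and $\mathbf Y_t$ are $\mathbf G_1(\mathbf S\odot\mathbf G_t)\mathbf G_1$ and $\mathbf G_t(\mathbf S\odot\mathbf G_1)\mathbf G_t$. Their squared Frobenius norms are at most $\varepsilon^2\mathbf 1^T\mathbf g_t/y_t$ and $\varepsilon^2\mathbf 1^T\mathbf g_1/y_t^4$. The Poincaré inequality for the pair $(\mathbf Y_t,\mathbf Y_1-\mathbf Y_t)$ gives $\operatorname{Var}\Theta_t\le2\varepsilon^2(\alpha_t+\alpha_1)/y_t$. With (25) and (27),

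$$\mathbb E|\Theta-V|\lesssim\Delta_1+\Delta_2(1+\sqrt{\mathcal V}).\tag{29}$$

Suppose $V\ge v$. If $\Delta_1\le V$, then $\mathcal V\lesssim V$ by (27). In that case (24), (25), (28) and (29) show that

$$\text{the left side of (6) is }\lesssim(\Delta_1+\Delta_2)/\sqrt V,\tag{30}$$

with a constant depending on $v$. If $\Delta_1>V$, the right side exceeds $\sqrt v$, and (30) is trivial.

### F. Step 6: Evaluation of the Errors

*1) General profiles.* Since $\Lambda\le2n$, $\alpha_t\le n\varepsilon$ and $y\ge1$, we have

$$\Delta_1\le n\varepsilon^2,\qquad\Delta_2\lesssim\sqrt{n\varepsilon^3}.$$

The bound on the mean follows from (24). The bound on the variance follows from (25), (27) and $|\operatorname{Var}C-\mathcal V|\le2\sqrt{n\varepsilon}\,\|r\|_2+\|r\|_2^2$. If $V\ge v$, then $n\varepsilon\ge v$ by (4). Hence $\Delta_2\lesssim n\varepsilon^2/\sqrt v$, and (30) proves (ii).

To bound $\mathcal E$, take $t=0$ and $\mathbf D=\mathbf G_0$ in (23):

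$$4|\mathcal E|\le\varepsilon\sum_ak_a\|\mathbf G_0[\mathbf S_a]\|_F.\tag{31}$$

By (7), both $\mathbf G_0\mathbf G_0^H$ and $\mathbf G_0^H\mathbf G_0$ lie below the block-diagonal part of $\mathbf G_0$ in the semidefinite order. Hence $\|\mathbf G_0[\mathbf S_a]\|_F^2\le(\mathbf S\mathbf F_0\mathbf S)_{aa}$. Also $k_a^2\le g_a^2=[\mathbf F_0]_{aa}$. Cauchy–Schwarz and (4) give

$$16\mathcal E^2\le n\varepsilon^2\operatorname{Tr}(\mathbf F_0\mathbf S)^2\le2n\varepsilon^2V.$$

This completes (i).

*2) Square channels with $\min s_{ij}\ge\theta\varepsilon$.* Constants may now depend on $\theta$. The diagonal blocks of $\mathbf Z^{1/2}\mathbf G\mathbf Z^{1/2}$ are $(\mathbf I+\mathbf D\mathbf D^H)^{-1}$ and $(\mathbf I+\mathbf D^H\mathbf D)^{-1}$ for a square matrix $\mathbf D$, so they have equal traces. By (9), the receive and transmit halves of $\boldsymbol\mu$ then have equal sums. Thus $y\ge1+\tau\theta\alpha_t/2$. With $\gamma_t=1+\alpha_t$, we obtain

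$$y\gtrsim1+\tau\gamma_t,\qquad\Lambda\le\gamma_t^2/\varepsilon.$$

Next we show that $\gamma_t$ varies by at most a constant factor. By (14), (19) and $\bold{z}^T\boldsymbol\kappa=\mathbf 1^T\boldsymbol\mu$,

$$|\dot\gamma_t|\le\varepsilon\sum_a(|\nu_a|+\kappa_a|\xi_a|)\lesssim\varepsilon(\mathbf 1^T\boldsymbol\mu)^{1/2}(\varepsilon^3\Lambda y^{-5})^{1/2}\le\gamma_t\sqrt{\gamma_t/y}\lesssim\gamma_t\tau^{-1/2}.$$

The function $\tau^{-1/2}$ is integrable, so $\gamma_t\asymp\gamma_0$. Consequently

$$\Delta_1\lesssim\varepsilon\int_0^1\frac{\tau\gamma_0^2\,d\tau}{(1+\tau\gamma_0)^3}\lesssim\varepsilon,\qquad\Delta_2\lesssim\varepsilon\int_0^1\Big(\frac{\gamma_0}{(1+\tau\gamma_0)^3}+\tau^{-1/2}\Big)d\tau\lesssim\varepsilon.$$

Finally, (31) and (17) give

$$|\mathcal E|\lesssim\varepsilon(\mathbf 1^T\boldsymbol\mu_0)^{1/2}(\varepsilon\Lambda_0)^{1/2}y_0^{-2}\le\sqrt\varepsilon\,\gamma_0^{3/2}y_0^{-2}\lesssim\sqrt\varepsilon.$$

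With (30), this proves (iii). ∎

## V. Proof of Theorem 2

We place $p$ weak subchannels of size $W\asymp M/\rho$ inside the channel. In one twin, each shifts the mean by order $W^{-1/2}$. These shifts add up, while the standard deviation grows only like $\sqrt p$.

### A. Step 1: Construction

Let $W=4^d$ be the largest power of four with $W\le M/(3\rho)$. Then $W\asymp M/\rho$, and $W$ is as large as we need when $c_0$ is small. Index $W\times W$ matrices by $\mathbb F_2^d\times\mathbb F_2^d$. Let $o=(1,0,\dots,0)$. Let $L$ be the identity for twin 1 and the cyclic shift of the $d$ coordinates for twin 2. Define

$$q(x,x')=x\cdot x'+o\cdot(x+x'),\qquad q_L(x,x')=x\cdot Lx',$$

$$h_{ij}=(-1)^{q(i+j)},\qquad O_{ij}=W^{-1/2}(-1)^{q_L(i+j)}.$$

The bilinear form $\langle i,j\rangle_L=q_L(i+j)+q_L(i)+q_L(j)$ is nondegenerate. So $\mathbf O$ is symmetric and orthogonal, with diagonal entries $W^{-1/2}$. Hence $\boldsymbol\Pi=(\mathbf I+\mathbf O)/2$ is an orthogonal projection whose rank does not depend on $L$. Put $\boldsymbol\Sigma_0=(1+h_{ij}/2)$, and take $N=M$.

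*For part (i),* let $p=\lfloor\rho\rfloor$. Split the indices into three groups of sizes $M_1$, $pW$ and $M_3$, with $M_1,M_3\in[M/4,M/2]$. Set

$$\mathbf A=\begin{bmatrix}\mathbf I&&\\&\rho^{-1/2}\mathbf I_p\otimes\boldsymbol\Pi&\\&&\mathbf I\end{bmatrix},\qquad\boldsymbol\Sigma=\begin{bmatrix}\mathbf 1\mathbf 1^T&\mathbf 1\mathbf 1^T&\mathbf 0\\\mathbf 0&\mathbf I_p\otimes\boldsymbol\Sigma_0&\mathbf 1\mathbf 1^T\\\mathbf 0&\mathbf 0&\mathbf 1\mathbf 1^T\end{bmatrix},$$

and then replace every zero entry of $\boldsymbol\Sigma$ by $1/(2\rho)$.

*For part (ii),* let $p=1$ and $\mathbf A=\rho^{-1/2}\boldsymbol\Pi\oplus2\mathbf I_{M-W}$. Let $\boldsymbol\Sigma$ equal $\boldsymbol\Sigma_0$ on the leading $W\times W$ block and 1 elsewhere.

The required assumptions hold with $K=4$. We call the $W\times W$ blocks *weak* and the remaining indices *strong*.

### B. Step 2: The Channels Are Twins

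The pair $(\mathbf A,\boldsymbol\Sigma)$ is unchanged when rows and columns are simultaneously translated within a weak block, or permuted within a strong group. It is also unchanged when the weak blocks are permuted. By uniqueness in (2), $\mathbf z_0$ is constant on each group of rows and each group of columns.

Let $z$ and $\tilde z$ be its values on the weak rows and columns, and let $\omega=z\tilde z$. The matrices $\mathbf T$, $\widetilde{\mathbf T}$ and $\mathbf P$ are block diagonal, with $1\times1$ blocks at the strong indices. On a weak block,

$$\zeta\mathbf T=\frac1z\Big(\mathbf I-\frac{\boldsymbol\Pi}{\omega+1}\Big),\qquad\zeta\widetilde{\mathbf T}=\frac1{\tilde z}\Big(\mathbf I-\frac{\boldsymbol\Pi}{\omega+1}\Big),\qquad\mathbf P=\frac{\boldsymbol\Pi}{\omega+1}.\tag{32}$$

For given $z$ and $\tilde z$, the diagonals and the moduli of the entries in (32) do not depend on $L$. So the same $\mathbf z_0$ solves (2) for both channels, and they share $\mathbf F_0$ and $\det\mathbf G_0$. By (3), they are twins.

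We claim that $z,\tilde z\le4$. A weak block contributes at most $\frac32\rho W/M\le\frac12$ to any entry of $\mathbf S\boldsymbol\mu_0$.

In (i), the entries $1/(2\rho)$ contribute at most $\frac12$ as well. Let $\tilde z_1$ be the value of $\mathbf z_0$ on the first group of columns. On the first group of rows, $\mu_{0,a}\le\tilde z_1/\rho$. Hence $\tilde z_1\le1+\tilde z_1/2+1/2$, so $\tilde z_1\le3$. It follows that $\tilde z\le1+\tilde z_1/2+1\le4$. The third group gives $z\le4$ in the same way.

In (ii), let $\tilde z_1$ be the value on the strong columns. On the strong rows, $\mu_{0,a}\le\tilde z_1/(4\rho)$. Hence $\tilde z_1$ and $\tilde z$ are both at most $\frac32+\tilde z_1/4$, and so both are at most 2. The same holds with rows and columns exchanged. In particular, $\mu_{0,a}\le1/\rho$ at every strong index.

This proves the claim, and it gives $\mu_{0,a}\ge1/5$ on the weak blocks. In both constructions $\varepsilon\mathbf 1^T\boldsymbol\mu_0\lesssim p$. The two ends of (4) now yield

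$$V\asymp p.\tag{33}$$

### C. Step 3: Evaluation of $\mathcal E$

The sum (5) splits over the diagonal blocks. The strong indices contribute at most $\rho^2/M$ in (i) and at most $1/M$ in (ii). Both are $O(p/W)$.

On a weak block, $s_{ij}=(\rho/M)(1+h_{ij}/2)$. Expand each matrix in (32) in terms of $\mathbf I$ and $\mathbf O$. Apart from the factor $(\rho/M)^2$, we obtain a bounded linear combination of sums

$$\sum_{i,j,k,l}f_{ij}\tilde f_{kl}\,D^{(1)}_{ik}D^{(2)}_{kj}D^{(3)}_{jl}D^{(4)}_{li},\qquad f,\tilde f\in\{1,h\},\quad\mathbf D^{(1)},\dots,\mathbf D^{(4)}\in\{\mathbf I,\mathbf O\}.$$

If $\tilde f=1$, the modulus is at most $\|\mathbf D^{(1)}\mathbf D^{(2)}\|_F\|\mathbf D^{(3)}\mathbf D^{(4)}\|_F=W$. If $\mathbf D^{(1)}=\mathbf I$, then for each $i$ the sum over $j,l$ is a bilinear form of $\mathbf D^{(3)}$ in two unit vectors. The modulus is again at most $W$. By rotation, these bounds cover every sum except

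$$\Upsilon_L=\sum_{i,j,k,l}h_{ij}h_{kl}O_{ik}O_{kj}O_{jl}O_{li}.$$

Its coefficient is $1/(64\omega(\omega+1)^4)$, where $1\le\omega\le16$.

Modulo two,

$$q_L(i+k)+q_L(k+j)+q_L(j+l)+q_L(l+i)=\langle i+j,k+l\rangle_L.$$

Write $i+j=(x_1,x_2)$ and $k+l=(x_3,x_4)$. Each value arises from $W^2$ quadruples, which cancels the normalization of the four factors $\mathbf O$. Thus

$$\Upsilon_L=\sum_{x_1,\dots,x_4}(-1)^{x_1\cdot(x_2+Lx_4+o)+x_3\cdot(x_4+Lx_2+o)+o\cdot(x_2+x_4)}=W\sum_{\substack{x_2+Lx_4=o\\x_4+Lx_2=o}}(-1)^{o\cdot(x_2+x_4)}.$$

For the identity, the last sum has $\sqrt W$ terms, each equal to $-1$. So $\Upsilon_L=-W^{3/2}$. For the cyclic shift, it has at most $|\ker(I+L^2)|\le4$ terms. So $|\Upsilon_L|\le4W$.

Since $\rho/M\asymp1/W$, we obtain for large $W$

$$-\mathcal E^{(1)}\asymp p/\sqrt W,\qquad|\mathcal E^{(2)}|\lesssim p/W.\tag{34}$$

### D. Step 4: Separation of the Outage Probabilities

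Take $R=\overline C+\mathcal E^{(1)}/2$ and $\beta=|\mathcal E^{(1)}|/(2\sqrt V)$. By (33) and (34), $\beta\asymp\sqrt{p/W}$. This has order $\rho/\sqrt M$ in (i) and $\sqrt{\rho/M}$ in (ii).

The error parameter in Theorem 1 is $n\varepsilon^2$ for the first construction and $\varepsilon$ for the second. Both are $O(p/W)$. Therefore

$$P^{(1)}_{out}(R)-P^{(2)}_{out}(R)\ge\Phi(\beta)-\Phi(-\beta)-O(\beta/\sqrt W).\tag{35}$$

For large $W$, this proves (ii).

In (i), Theorem 1 also shows that $\operatorname{Var}C\lesssim V$ for both twins. Their means lie on opposite sides of $R$, at distance at least $|\mathcal E^{(1)}|/4$. Chebyshev's inequality gives

$$P^{(1)}_{out}(R)\ge1-O(\beta^{-2}),\qquad P^{(2)}_{out}(R)=O(\beta^{-2}).\tag{36}$$

Choose an absolute $\beta_0$ such that (36) gives a gap of at least $1/2$ when $\beta\ge\beta_0$. For $\beta\le\beta_0$, (35) gives a gap $\gtrsim\beta$ once $c_0$ is small enough. The limits in (i) follow from (36), because the right side of (1) equals $\Phi(-\beta)$. ∎

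## VI. Conclusion and Future Works

For $1\le\rho\le c_0M$, the approximation (1) is asymptotically correct, uniformly under A.1–A.3, exactly when $\rho=o(\sqrt M)$. When $\rho\gg\sqrt M$, it can predict vanishing outage at a rate that almost always fails. For square channels with variances bounded below, the limit moves to $\rho=o(M)$.

These are worst-case statements. The twins depend on $M$ and $\rho$, and we have not optimized the constants. For rectangular channels with variances bounded below, we prove validity only for $\rho=o(\sqrt M)$, and the sharp limit remains open. The sharp limit for the corrected formula (6) is also open.

## Appendix A: Proof of Lemma 1

We omit the subscript 0. By (11) at $t=0$, the matrix $\mathbf F\mathbf S$ has spectral radius below one. Hence $V=\sum_{l\ge1}l^{-1}\operatorname{Tr}(\mathbf F\mathbf S)^l$, with nonnegative terms. The term $l=2$ gives the lower bounds in (4). For the upper bound,

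$$V\le\varepsilon\sum_{l\ge0}\mathbf 1^T(\mathbf F\mathbf S)^l\mathbf F\mathbf 1=\varepsilon\mathbf 1^T\boldsymbol\mu.$$

Now assume A.1–A.3 and $\rho\ge1$, and let constants depend on $K$. The entries of $\mathbf S$ are at most $K\rho/M$, and its row sums are at least $\rho/K$. Block inversion gives $\mu_a\ge(1+n\varepsilon+K^2\rho)^{-1}\gtrsim1/\rho$. Hence $z_a-1\gtrsim z_a$. Let $\mathcal B=\{a:z_a\mu_a\ge1/2\}$.

If $|\mathcal B|\ge M/(2K^2)$, then $\boldsymbol\mu^T\mathbf S\boldsymbol\mu\gtrsim n$. By (4) and Cauchy–Schwarz, $V\gtrsim1$.

Otherwise, take $a\notin\mathcal B$. The identity $1=z_a\mu_a+\sqrt\rho\,(\mathbf A^\sharp\mathbf G)_{aa}$ gives $k_a\ge1/(4K^2\rho)$. Restrict $\mathbf F\mathbf S$ to the indices outside $\mathcal B$. Row $a$ of this restriction has entries at most $k_aK\rho/M$, and its sum is at least $k_a\rho/(2K)\ge1/(8K^3)$. Normalizing the rows gives a stochastic matrix $\mathbf D$ with entries at most $2K^2/M$, and the restriction dominates $\mathbf D/(8K^3)$. The eigenvalues $\lambda_j$ of $\mathbf D$ include 1 and satisfy

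$$\sum_j|\lambda_j|^2\le\|\mathbf D\|_F^2\le2K^2n/M.$$

We finish with the Fejér kernel argument for power sums [19]. Let

$$f(x)=\operatorname{Re}\sum_{l=1}^m\Big(1-\frac l{m+1}\Big)x^l.$$

Then $f(1)=m/2$, $f\ge-1/2$ on the unit disc, and $|f(x)|\le2|x|$ for $|x|\le1/2$. So $f(x)\ge-2|x|$ on the disc, and

$$\sum_{l=1}^m\operatorname{Tr}\mathbf D^{2l}\ge\sum_jf(\lambda_j^2)\ge\frac m2-\frac{4K^2n}M\ge1$$

for some $m=m(K)$. Therefore $V\ge(8K^3)^{-2m}/(2m)$. ∎

## Appendix B: Useful Results

*1. Uniqueness of the DE [15].* Let $\eta$ be a positive linear map on matrices, and let $\mathbf D$ have positive definite Hermitian part. Then $(\mathbf D+\eta(\mathbf G))\mathbf G=\mathbf I$ has exactly one solution with positive definite Hermitian part. We take $\mathbf D=\mathbf I+\sqrt\rho\mathbf A^\sharp$ and $\eta(\mathbf G)=\operatorname{diag}(\mathbf S\operatorname{diag}\mathbf G)$. The matrix $\mathbf J\mathbf G^H\mathbf J$ is also a solution, so the diagonal of $\mathbf G$ is real and positive.

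*2. Gaussian inequalities [16], [18].* Let $\mathbf x$ and $\mathbf x''$ be independent standard real Gaussian vectors. Let $\lambda$ be independent and uniform on $[0,1]$, and put $\mathbf x'=\lambda\mathbf x+\sqrt{1-\lambda^2}\,\mathbf x''$. For smooth Lipschitz $f$ and $h$,

$$\operatorname{Cov}(f,h)=\mathbb E\langle\nabla f(\mathbf x),\nabla h(\mathbf x')\rangle.$$

This implies the Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$. Applying it to $(f-\mathbb Ef)^2$ gives $\mathbb E(f-\mathbb Ef)^4\lesssim\mathbb E|\nabla f|^4$. In the standardized coordinates of $\mathbf Y_t$,

$$|\nabla f|^2=t\sum_{a,b}S_{ab}|(\partial f)_{ab}|^2\le\varepsilon\|\partial f\|_F^2,$$

and (15) follows.

*3. Duality [17, Section 1.3].* Let $\mathbf b_t$ be a standard real Brownian motion, $\mathbf a_t$ a bounded adapted process, and $f$ a Lipschitz $C^1$ function. Then

$$\mathbb E\Big[f(\mathbf b_1)\int_0^1\mathbf a_t\cdot d\mathbf b_t\Big]=\mathbb E\Big[\nabla f(\mathbf b_1)\cdot\int_0^1\mathbf a_t\,dt\Big].$$

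*4. Stein's bound [16, Chapter 3].* For an integrable random variable $X$,

$$\sup_x|\mathbb P(X\le x)-\Phi(x)|\le\sup_\phi|\mathbb E[\phi'(X)-X\phi(X)]|,$$

where $\phi$ ranges over the $C^1$ functions with $|\phi|\le2$ and $|\phi'|\le2$.
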